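# From Low-Accuracy Worst-Case Bounds to Expected Smoothed Complexity in Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected cost of globally minimizing a randomly perturbed function to accuracy $\varepsilon$. Take any lower semicontinuous function on a compact subset of $[0,1]^n$, and add a linear term with independent coefficients of density at most $1/\sigma$. We show how to halve the current error $\delta$ with $O(n)$ expected calls to an arbitrary approximate solver. Each call minimizes a linear modification of the objective over a ball of radius $O(n^{3/2}\sqrt{\delta/\sigma})$.

For uniform noise and classes closed under adding linear terms and zooming into subcubes, it follows that smoothed complexity at any accuracy $\varepsilon\le\sigma/2$ is equivalent to worst-case complexity at accuracy $\sigma$. The equivalence loses a factor $\log(\sigma/\varepsilon)$ and powers of $n$ in cost and accuracy. We obtain expected bounds polynomial in $n$, $1/\sigma$ and $\log(1/\varepsilon)$ for two NP-hard families, and extend the reduction to the Wishart perturbations of Cortild and Cartis. In their model and in fixed dimension, the smoothed complexity of always-correct methods on all $L$-smooth functions with initial gap $\Delta$ is $\Theta\big((L/\sigma^2)^{n/2}\log^{3/2}(\Delta/\varepsilon)\big)$ when both ratios are large.

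## 1 Introduction

A point $x$ is an *$\varepsilon$-minimizer* of $h$ if $h(x)\le\min h+\varepsilon$. For many nonconvex problem classes, such a point can be found at a cost polynomial in $1/\varepsilon$. This is adequate for low accuracy, but exponential in the number of correct digits. We ask when a small random perturbation makes high accuracy cheap in expectation.

**Worst-Case Complexity.** Minimizing an $L$-smooth function on a cube of fixed dimension $n$ takes $\Theta((L/\varepsilon)^{n/2})$ evaluations (Nemirovski and Yudin, 1983). Structure can reduce the exponent. For instance, quadratic programs with $k$ negative eigenvalues can be solved through $O(\varepsilon^{-k/2})$ convex subproblems (Vavasis, 1992). Exact solution is nevertheless NP-hard for $k=1$ (Pardalos and Vavasis, 1991).

**Smoothed Complexity in Discrete Optimization.** Smoothed analysis (Spielman and Teng, 2004) measures the cost of an algorithm on a random perturbation of an adversarial instance. Beier and Vöcking (2006) characterized the binary linear problems that are polynomial with high probability in this model: they are those with a randomized pseudo-polynomial algorithm. Röglin and Vöcking (2007) extended this to integer variables of polynomial range, and Röglin and Teng (2009) obtained expected polynomial time in the binary case. These arguments use the gap between the best solution and the following ones, and no such gap exists in a continuum. Kelner and Nikolova (2007) treated low-rank quasi-concave minimization over integral polytopes, where the optimum is attained at a vertex.

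**Smoothed Complexity in Continuous Optimization.** Following Menon and Trogdon (2016), Cortild and Cartis (2026) study the expected cost of minimizing

$$f_W(x)=f(x)+\frac{\sigma^2}{2}(x-\tilde x)^TW(x-\tilde x),\qquad W=\frac1mGG^T, \tag{1}$$

where $G$ is an $n\times m$ standard Gaussian matrix. They prove bounds logarithmic in $1/\varepsilon$ for convex $f$, and for $f$ that is nondecreasing along rays from a minimizer $\tilde x$. In both cases every positive definite $W$ makes the problem nondegenerate. They ask for an extension to other nonconvex functions, for which this is no longer true.

Generic linear perturbations are known to give quadratic growth for semialgebraic problems (Drusvyatskiy, Ioffe and Lewis, 2016). Under quadratic growth, branch and bound converges linearly on smooth functions (Du and Kearfott, 1994; Munos, 2011). These facts do not bound the expected cost, because the growth constant $\mu$ is too often small. For the objective $gx$ on $\{0,1\}$ we have $\mu=|g|$, so $\mathbb E[\mu^{-a}]=\infty$ for Gaussian $g$ and every $a\ge1$.

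### 1.1 Contribution and Motivation

We give a general reduction from expected smoothed complexity to low-accuracy worst-case complexity. To our knowledge, it is the first counterpart of the Beier–Vöcking and Röglin–Teng theorems for general continuous problems.

- **Reduction (Section 3.1).** Under a random linear perturbation of size $\sigma$, halving the error $\delta$ takes at most $24n$ expected calls to any approximate solver on balls of radius $O(n^{3/2}\sqrt{\delta/\sigma})$. Only compactness and lower semicontinuity are assumed.
- **Equivalence (Section 3.2).** For classes closed under linear terms and zooming, the reduction has a converse.
- **Second-order bounds (Section 3.3).** For Lipschitz Hessians on convex sets, zooming is not needed, and the dependence on $\varepsilon$ is an additive $O(n\log\log(1/\varepsilon))$.
- **Applications (Sections 3.4–3.5).** We determine the smoothed complexity of $L$-smooth functions in fixed dimension. We also obtain polynomial bounds in growing dimension for fixed treewidth, and for a fixed number of nonconvex directions.
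- **Wishart perturbations (Sections 3.6–3.7).** The reduction extends to (1), with one more logarithmic factor and a solver that accepts small quadratic terms. We find the exact order of complexity in this model for all $L$-smooth functions with bounded initial gap, in fixed dimension.

The key observation is that the set of near-minimizers is often long in one direction, but rarely long in many. We therefore bound its volumes rather than its diameter, and cover it by a few small balls. The volume bound uses the change of variables for the logarithmic Laplace transform employed by Klartag (2006). The covering algorithm uses determinant doubling, as in the barycentric spanners of Awerbuch and Kleinberg (2008).

**Notation.** Norms are Euclidean or spectral, $B(z,r)$ is a closed ball, and $\log_{b,+}t=\log_b\max\{1,t\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For $I\subset\{1,\dots,n\}$, we write $x_I$ and $K_I$ for the coordinate projections of a point and a set.

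## 2 Random Perturbation Preliminaries

Let $\mathcal X\subset[0,1]^n$ be nonempty and compact, let $f\colon\mathcal X\to\mathbb R$ be lower semicontinuous, and set

$$f_g(x)=f(x)+g^Tx.$$

We call $g$ *$\sigma$-spread* if it has a density $p$ such that

$$\int\sup_{g_I}p(g)\,dg_{I^c}\le\sigma^{-|I|}\qquad\text{for every nonempty }I. \tag{2}$$

This holds for independent coordinates with densities at most $1/\sigma$, such as $N(0,\sigma^2)$ or the uniform law on $[-\sigma/2,\sigma/2]$. We also allow $f$ and the conditional density $p$ to depend on auxiliary randomness. In that case (2) is only required in expectation.

**Theorem 1 (Volume of Near-Minimizers).** *Let $\Omega\subset\mathbb R^k$ be bounded and measurable, and let $\varphi\colon\Omega\to\mathbb R$ be measurable and bounded below. For $\delta>0$, let $S(u)$ be the set of $y\in\Omega$ at which $\varphi(y)+u^Ty$ is within $\delta$ of its infimum. Then*

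$$\int_{\mathbb R^k}\operatorname{vol}(S(u))^2\,du\le e^2(2\pi e\delta)^k\operatorname{vol}(\operatorname{conv}\Omega).$$

*Proof.* We may assume $\operatorname{vol}\Omega>0$. Consider the probability density $e^{-(\varphi(y)+u^Ty)/\delta}/Z(u)$ on $\Omega$, with mean $b(u)$ and covariance $\Sigma(u)\succ0$. The function $\delta\log Z$ has gradient $-b$ and Hessian $\Sigma/\delta$. Hence $b$ is injective, and it takes values in the closed convex hull of $\Omega$. Changing variables gives

$$\int\det\Sigma(u)\,du\le\delta^k\operatorname{vol}(\operatorname{conv}\Omega).$$

Restricting the integral that defines $Z(u)$ to $S(u)$ shows that the density is at most $e/\operatorname{vol}S(u)$. Its entropy is therefore at least $\log(\operatorname{vol}S(u)/e)$. The entropy is also at most that of a Gaussian with the same covariance, which is $\frac12\log((2\pi e)^k\det\Sigma(u))$. Thus $\operatorname{vol}(S(u))^2\le e^2(2\pi e)^k\det\Sigma(u)$, and we integrate over $u$. ∎

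We apply this to the convex envelope of $f_g$. Let $K(\delta)$ be the convex set of all finite convex combinations $\sum_i\theta_ix_i$ of points of $\mathcal X$ with $\sum_i\theta_if_g(x_i)\le\min f_g+\delta$. Put $V_0(\delta)=1$ and

$$V_k(\delta)=\sup\left\{\det(A^TA): A\in\mathbb R^{n\times k}\text{ has all its columns in }K(\delta)-K(\delta)\right\}.$$

**Theorem 2 (Moment Bounds).** *If $g$ is $\sigma$-spread, then $\mathbb E[V_k(\delta)]\le(400n^2\delta/\sigma)^k$ for $0\le k\le n$.*

*Proof.* Let $|I|=k\ge1$, and fix $f$ and $g_{I^c}$. On $\Omega=(\operatorname{conv}\mathcal X)_I$, define the convex function

$$\varphi(y)=\inf\Big\{\sum_i\theta_i\big(f(x_i)+g_{I^c}^T(x_i)_{I^c}\big):\sum_i\theta_i(x_i)_I=y\Big\},$$

where the infimum is over finite convex combinations. The infimum of $\varphi(y)+g_I^Ty$ is $\min f_g$, so $K(\delta)_I\subset S(g_I)$. Theorem 1 and (2) give

$$\mathbb E\big[\operatorname{vol}(K(\delta)_I)^2\big]\le e^2(2\pi e\delta/\sigma)^k.$$

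Suppose that $A$ has columns $a_i-b_i$ with $a_i,b_i\in K(\delta)$. By convexity, $K(\delta)$ contains the parallelepiped $\frac1k\sum_i[b_i,a_i]$. The minor of $A$ with rows $I$ thus has modulus at most $k^k\operatorname{vol}(K(\delta)_I)$. By the Cauchy–Binet formula,

$$\mathbb E[V_k(\delta)]\le\binom nk k^{2k}e^2(2\pi e\delta/\sigma)^k\le e^2(2\pi e^2kn\delta/\sigma)^k.$$

The claim follows since $2\pi e^4<400$. ∎

## 3 Smoothed Analysis Results

A *method* for a class $\mathcal F$ is a possibly randomized algorithm that, on every $h\in\mathcal F$, almost surely stops and returns an $\varepsilon$-minimizer and its value. The feasible set is known to the method. We write $\mathbb K^\varepsilon(h)$ for its number of oracle calls, averaged over its internal randomness.

This stopping cost dominates the first hitting time used by Cortild and Cartis (2026). Our upper bounds therefore apply to both notions, while our lower bounds concern the stopping cost only.

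For a class closed under adding linear terms, define

$$\mathrm{WC}(\eta)=\inf_{\text{methods}}\ \sup_{f\in\mathcal F}\mathbb K^\eta(f),\qquad \mathrm{SC}(\sigma,\varepsilon)=\inf_{\text{methods}}\ \sup_{f\in\mathcal F}\mathbb E_g\big[\mathbb K^\varepsilon(f_g)\big],$$

with $g$ uniform on $[-\sigma/2,\sigma/2]^n$. All our upper bounds on $\mathrm{SC}$ also hold for any other $\sigma$-spread $g$.

### 3.1 Reduction to Small Balls

A *solver* for $h$ receives a ball $B(z,r)$, a vector $u$ and a tolerance $\delta$. It returns a point $x\in\mathcal X$ and the value $h(x)$, with

$$h(x)+u^Tx\le h(y)+u^Ty+\delta\qquad\text{for all }y\in\mathcal X\cap B(z,r).$$

It may return nothing if the intersection is empty.

Fix tolerances $\delta_0>\dots>\delta_J>0$. The algorithm below keeps a list of balls, which initially consists of one ball of radius $r_0=\sqrt n$ containing the cube. The routine $\mathrm{Best}(u)$ calls the solver on each listed ball at the current tolerance, and keeps the answer with the least value of $h(x)+u^Tx$.

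**Algorithm (Cover).** For $j=0,\dots,J$, put $\delta=\delta_j$ and $w=80n\sqrt{\delta/\sigma}$, and run the following stage.

1. Set $c=\mathrm{Best}(0)$ and $M=w^2I$.
2. Let $q_1,\dots,q_n$ be orthonormal eigenvectors of $M$, with eigenvalues $\lambda_i$. For each of the $2n$ vectors $u=\pm\delta q_i/\sqrt{\lambda_i}$, compute $x=\mathrm{Best}(u)$ and test whether
$$h(x)+u^T(x-c)<h(c)-2\delta. \tag{3}$$
As soon as (3) holds, set
$$v=\frac{\delta}{\max\{\delta,\,h(x)-h(c)\}}(x-c),\qquad M\leftarrow M+vv^T,$$
and restart Step 2.
3. When (3) fails for all $2n$ vectors, form the box $\{x:|q_i^T(x-c)|\le3\sqrt{\lambda_i}\text{ for all }i\}$. Split its $i$-th side into $\lceil\sqrt{\lambda_i}/(2w)\rceil$ equal parts. Replace the list by the balls of radius $6\sqrt n\,w$ centred at the resulting cells.

The output is the last point $c$.

**Theorem 3 (Smoothed Complexity of (Cover)).** *For every $g$, Algorithm (Cover) applied to $h=f_g$ returns a $\delta_J$-minimizer. Stage $j$ calls the solver with tolerance $\delta_j$, with $\|u\|\le\sqrt{\sigma\delta_j}$, and with radius $r_j$, where*

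$$r_j=480\,n^{3/2}\sqrt{\delta_{j-1}/\sigma}\qquad(j\ge1).$$

*If $g$ is $\sigma$-spread, the expected number of calls in each stage is at most $24n$.*

*In particular, with $\delta_j=2^{-j}\sigma$, accuracy $\varepsilon$ takes at most $24n(2+\log_{2,+}(\sigma/\varepsilon))$ expected calls, all of which satisfy*

$$r^2/\delta\le5\cdot10^5\,n^3/\sigma. \tag{4}$$

*Proof.* Fix a minimizer $x_*$, and suppose that some listed ball contains it at the start of a stage. Then $x=\mathrm{Best}(u)$ satisfies

$$h(x)+u^Tx\le h(x_*)+u^Tx_*+\delta. \tag{5}$$

In particular, $c$ is a $\delta$-minimizer.

- **Correctness.** If (3) fails, then (5) gives
$$u^T(x_*-c)\ge h(c)-h(x_*)-3\delta\ge-3\delta.$$
Hence $x_*$ lies in the box of Step 3. Each cell has half-widths at most $6w$, so the new balls cover this box.

- **One update.** Suppose that (3) holds. Put $d=h(x)-h(c)\ge-\delta$ and $\theta=\delta/\max\{\delta,d\}$. Since $(1-\theta)h(c)+\theta h(x)\le\min h+2\delta$, both $c$ and $c+v$ belong to $K(2\delta)$. Moreover,
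$$-u^Tv>\theta(d+2\delta)\ge\delta.$$
Thus $|q_i^Tv|>\sqrt{\lambda_i}$ and $v^TM^{-1}v>1$. The update therefore at least doubles $\det M$.

- **One stage.** Define
$$Y_j=\sum_{k=0}^n(4/w^2)^kV_k(2\delta)\ge1.$$
Theorem 2 and the choice of $w$ give $\mathbb E[Y_j]\le\sum_k2^{-k}\le2$. After $N$ updates, expanding the determinant by Cauchy–Binet gives
$$2^N\le\det(M/w^2)\le\sum_k\binom Nk w^{-2k}V_k(2\delta)\le(5/4)^NY_j\le2^{N/3}Y_j.$$
Here we used $\binom Nk4^{-k}\le(5/4)^N$. It follows that the stage terminates, with
$$N\le\tfrac32\log_2Y_j\qquad\text{and}\qquad\det(M/w^2)\le Y_j^{3/2}.$$
We have $\lambda_i\ge w^2$, and $\lceil t/2\rceil\le t$ for $t\ge1$. The new list thus has at most $\det(M/w^2)^{1/2}\le Y_j^{3/4}$ balls.

- **Expected cost.** Stage $j$ uses $\mathrm{Best}$ at most $3n(N+1)\le12nY_j^{1/4}$ times, because $1+6\log_2t\le4t$ for $t\ge1$. With $Y_{-1}=1$, its number of solver calls is at most
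$$12nY_j^{1/4}Y_{j-1}^{3/4}\le3nY_j+9nY_{j-1}.$$
The right-hand side has expectation at most $24n$. ∎

**Discussion.** The radii and tolerances are deterministic, and only the number of calls is random. The solver's cost may therefore grow arbitrarily fast with $r^2/\delta$ without creating heavy tails. The proof holds for all valid answers, so the solver may also be randomized. Up to a power of $n$, the radius is the one that $\sigma$-strong convexity would provide.

For $\mathcal X\subset\{0,1\}^n$, a single stage with $\delta_0=10^{-6}\sigma/n^3$ produces balls of radius below $1/2$. Rounding their centres gives a list of expected length at most two that always contains the exact optimum. This yields a reduction of Röglin–Teng type that uses only one level of accuracy.

### 3.2 Equivalence with Worst-Case Complexity

We say that $\mathcal F$ is *closed under zooming* if, whenever it contains $(\mathcal X,f)$ and a subcube $z+t[0,1]^n\subset[0,1]^n$ meets $\mathcal X$, it also contains

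$$y\mapsto t^{-2}f(z+ty)\quad\text{on}\quad\{y\in[0,1]^n:z+ty\in\mathcal X\}.$$

This operation preserves $L$-smoothness, convexity and sparsity. One oracle call to a zoomed or linearly modified function is simulated by one call to $f$.

**Theorem 4 (Equivalence).** *Let $\mathcal F$ be closed under adding linear terms and under zooming. For $0<\varepsilon\le\sigma/2$,*

$$\mathrm{WC}(n\sigma)\ \le\ \mathrm{SC}(\sigma,\varepsilon)\ \le\ 24n\Big(2+\log_2\frac\sigma\varepsilon\Big)\,\mathrm{WC}\Big(\frac{\sigma}{2\cdot10^6n^3}\Big).$$

*The first inequality does not require zooming.*

*Proof.* Given $f$, draw $g$ and minimize $f_g$. The linear term varies by at most $n\sigma/2$ on the cube, so the result is an $n\sigma$-minimizer of $f$. This proves the first inequality.

For the second, $B(z,r)\cap[0,1]^n$ lies in a subcube of side $t\le2r$. A solver call is answered by minimizing the zoomed version of $f_{g+u}$ to accuracy $\delta/t^2$. By (4), this accuracy is at least $\sigma/(2\cdot10^6n^3)$. Theorem 3 completes the proof. ∎

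**Discussion.** For such a class, expected complexity polynomial in $n$, $1/\sigma$ and $\log(1/\varepsilon)$ is possible if and only if worst-case complexity is polynomial in $n$ and $1/\eta$. The exponent is preserved: a worst-case rate $\eta^{-a}$ becomes $\sigma^{-a}\log(\sigma/\varepsilon)$.

### 3.3 Functions with Lipschitz Hessian

With a second-order oracle, every stage after the first can use trust-region subproblems.

**Theorem 5 (Smoothed Complexity with Lipschitz Hessian).** *Let $\mathcal F$ be closed under adding linear terms. Suppose that its members have convex feasible sets and $L_H$-Lipschitz Hessians, with $L_H>0$. For $\bar\delta=\sigma^3/(480^6n^9L_H^2)$,*

$$\mathrm{SC}(\sigma,\varepsilon)\le24n\,\mathrm{WC}(\bar\delta/2)+48n\left\lceil\log_{3/2,+}\log_{2,+}\frac{\bar\delta}{\varepsilon}\right\rceil.$$

*Proof.* Take $\delta_j=\bar\delta\,2^{-(3/2)^j}$, and use a worst-case method in stage $0$. For $j\ge1$, this schedule gives $L_Hr_j^3=\delta_j$.

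To answer a call on $B(z,r_j)$, let $z'$ be the projection of $z$ onto $\mathcal X$. The set $\mathcal X\cap B(z',r_j)$ contains $\mathcal X\cap B(z,r_j)$. Minimize over it the quadratic Taylor model of $f_{g+u}$ at $z'$. The model error is at most $\delta_j/6$, so a $(2\delta_j/3)$-minimizer of the model is a valid answer. Each solver call uses two oracle calls, and Theorem 3 applies. ∎

**Discussion.** If $\mathcal X$ is a ball, the subproblems can be solved to the required accuracy in polynomial time (Bienstock and Michalka, 2014). In that case any approximation scheme polynomial in $n$ and $1/\eta$ yields an expected polynomial number of arithmetic operations, with polylogarithmic dependence on $1/\varepsilon$.

### 3.4 Smooth and Partially Separable Functions

We now take $\mathcal X=[0,1]^n$. A function $f=\sum_{i=1}^\ell f_i$ has *treewidth $k$* if the graph joining variables that occur in a common element $f_i$ has treewidth $k$. We assume that a corresponding tree decomposition is given. The following worst-case bound is standard.

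**Theorem 6 (Worst-Case Complexity of Grid Search).** *Let $h$ be $L$-smooth on $[0,1]^n$. A uniform grid with $N\le2+\sqrt{Ln/(8\eta)}$ points per coordinate contains an $\eta$-minimizer. If $h$ has treewidth $k$, the best grid point is found with $O_k((n+\ell)N^{k+1})$ element evaluations and arithmetic operations.*

*Proof.* Use a grid of spacing $s\le\sqrt{8\eta/(Ln)}$ that includes the endpoints. Round each coordinate of a minimizer to a neighbouring grid value without bias. By smoothness, the expected increase in $h$ is at most $Lns^2/8\le\eta$. The second claim is nonserial dynamic programming (Bertelè and Brioschi, 1972). ∎

**Theorem 7 (Smoothed Complexity of Smooth Functions).** *There is an absolute constant $C$ such that the following hold.*

1. *For all $L$-smooth functions on $[0,1]^n$ with a first-order oracle, if $L\ge C\sigma$ and $\sigma\ge C\varepsilon$, then*
$$\mathrm{SC}(\sigma,\varepsilon)=\Theta_n\big((L/\sigma)^{n/2}\log(\sigma/\varepsilon)\big).$$
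2. *For $L$-smooth functions of treewidth $k$ and $\sigma$-spread $g$, Algorithm (Cover) needs*
$$O_k\Big(n(n+\ell)\big(1+n^2\sqrt{L/\sigma}\big)^{k+1}\big(1+\log_{2,+}(\sigma/\varepsilon)\big)\Big)$$
*element evaluations in expectation.*

*Proof.* Both classes are closed under linear terms and zooming. We implement the solver by Theorem 6, as in the proof of Theorem 4, with $N\le2+500n^2\sqrt{L/\sigma}$. This gives both upper bounds. The lower bound is proved in Appendix A.1. ∎

**Discussion.** The first part shows that the logarithmic factor in Theorem 4 is necessary.

In the second part, the expected number of arithmetic operations is polynomial as well. Unless P = NP, no worst-case running time polynomial in $n$ and $\log(1/\varepsilon)$ exists even for $k=2$. Indeed, for $a_i\ge0$ summing to one and $s_0=0$, the $O(1)$-smooth function

$$\sum_i(s_i-s_{i-1}-a_ix_i)^2+\sum_ix_i(1-x_i)+(s_n-b)^2$$

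has minimum zero on the cube exactly when a subset of the $a_i$ sums to $b$.

### 3.5 Few Directions of Nonconvexity

Let $\mathcal X$ be convex. We say that $f$ has *$k$ nonconvex directions of curvature $L$* if $f(x)+\frac L2\|Px\|^2$ is convex for a given $P\in\mathbb R^{k\times n}$ with orthonormal rows. We measure cost by the number of convex minimizations over $\mathcal X$. The next statement follows the approach of Vavasis (1992).

**Theorem 8 (Worst-Case Complexity with Few Nonconvex Directions).** *For such a function $h$, a solver call with radius $r$ and tolerance $\delta$ reduces to at most $(1+r\sqrt{kL/\delta})^k$ convex minimizations to accuracy $\delta/2$.*

*Proof.* A grid of this size comes within distance $\sqrt{\delta/L}$ of every point of $B(Pz,r)\subset\mathbb R^k$. For each grid point $p$, minimize the convex function $h(x)+u^Tx+\frac L2\|Px-p\|^2$, and return the best result. All these functions dominate $h(x)+u^Tx$. At each $y\in\mathcal X\cap B(z,r)$, one of them exceeds it by at most $\delta/2$. ∎

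**Theorem 9 (Smoothed Complexity with Few Nonconvex Directions).** *If $f$ has $k$ nonconvex directions of curvature $L$ and $g$ is $\sigma$-spread, an $\varepsilon$-minimizer of $f_g$ is found with at most*

$$24n\Big(1+710\sqrt{kn^3L/\sigma}\Big)^k\big(2+\log_{2,+}(\sigma/\varepsilon)\big)$$

*convex minimizations in expectation, each to accuracy $\min\{\sigma,\varepsilon\}/4$.*

*Proof.* Combine Theorems 3 and 8. ∎

**Discussion.** This covers indefinite quadratic programs with a fixed number of negative eigenvalues over any polytope in the cube. Only the linear term is perturbed, and the convex part may have full rank.

### 3.6 Reduction under Wishart Perturbations

We return to (1), where the size of the perturbation is $\sigma^2$, and translate so that $\tilde x=0$. A *box solver* receives an axis-parallel box $\mathcal B$, a tolerance $\delta$ and a symmetric matrix $U$. The matrix has rank at most two, at most one negative eigenvalue, and $\|U\|\le\sigma^2$. The solver returns a $\delta$-minimizer of $f_W(x)+\frac12x^TUx$ on $\mathcal X\cap\mathcal B$ with its value, or reports that this set is empty.

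**Theorem 10 (Reduction for Wishart Perturbations).** *Let $m\ge\max\{n+1,4\}$, and let $f$ be lower semicontinuous on a nonempty compact set $\mathcal X\subset[-R_0,R_0]^n$. There is an algorithm that always returns an $\varepsilon$-minimizer of $f_W$ and makes*

$$O\big(n^2\log^2(2+\sigma^2R_0^2/\varepsilon)\big)$$

*expected calls to a box solver. Every call satisfies $\operatorname{diam}(\mathcal B)^2/\delta=O(n^4m^2/\sigma^2)$.*

*Proof.* For each $R=2^{-i}R_0>\sqrt\varepsilon/\sigma$ with $i\ge0$, consider the $2n$ boxes

$$\{x:\|x\|_\infty\le R,\ \pm x_l\ge R/2\},\qquad l=1,\dots,n.$$

These cover the domain except for a central cube of half-width at most $\sqrt\varepsilon/\sigma$. That cube is handled by one call with tolerance $\varepsilon$. We minimize over each box separately and return the best point.

On one such box, use the coordinates $y=\frac12(\mathbf 1+x_lx/R^2)\in[0,1]^n$, with inverse

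$$x=\pm R\,\frac{2y-\mathbf 1}{\sqrt{2y_l-1}}.$$

Up to a constant, the terms of $f_W$ involving row $l$ of $W$ equal $g^Ty$, where

$$g_l=\sigma^2R^2W_{ll},\qquad g_i=2\sigma^2R^2W_{li}\quad(i\ne l).$$

We treat the other rows of $G$ as auxiliary randomness. Appendix A.2 shows that $g$ is then $\bar\sigma$-spread, with $\bar\sigma=\sigma^2R^2/(2m^2)$. Run (Cover) in the variable $y$, with $\delta_j=2^{-j}\bar\sigma$.

We have $2y_l-1\ge1/4$. By the formula for the inverse, the preimage of a ball of radius $r$ lies in a sub-box with sides $O(Rr)$. By (4), this sub-box satisfies $\operatorname{diam}^2/\delta=O(n^4R^2/\bar\sigma)$, as claimed.

Up to a constant, a linear term $u^Ty$ equals $\frac12x^TUx$ with $U=(e_lu^T+ue_l^T)/(2R^2)$. This matrix is admissible because $\|u\|\le\bar\sigma$. The box solver therefore answers every call of (Cover). Summing the bound of Theorem 3 over the boxes proves the result. ∎

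**Discussion.** Suppose that $\mathcal X$ is convex and $f$ has $k$ nonconvex directions of curvature $L$. Then each subproblem has at most $k+1$ nonconvex directions of curvature $L+\sigma^2$. Theorem 8 gives

$$O_k\Big(n^2\big(n^4m^2(1+\sigma^{-2}L)\big)^{(k+1)/2}\log^2(2+\sigma^2R_0^2/\varepsilon)\Big)$$

convex minimizations in expectation. The centre $\tilde x$ need not be related to any minimizer.

### 3.7 All Smooth Functions under Wishart Perturbations

Let $\mathcal F^L_{-\infty}(\Delta)$ be the class of all $L$-smooth functions on $\mathbb R^n$ with $f(0)-\inf f\le\Delta$. Methods have a first-order oracle and are given $W$.

**Theorem 11 (Sharp Smoothed Complexity under Wishart Perturbations).** *Let $m\ge n+1$. There is an absolute constant $C$ such that, if $L\ge C\sigma^2$ and $\Delta\ge C\varepsilon$, then*

$$\inf_{\text{methods}}\ \sup_{f\in\mathcal F^L_{-\infty}(\Delta)}\mathbb E_W\big[\mathbb K^\varepsilon(f_W)\big]=\Theta_{n,m}\left(\Big(\frac L{\sigma^2}\Big)^{n/2}\log^{3/2}\frac\Delta\varepsilon\right).$$

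*Proof.* The lower bound is proved in Appendix A.3. For the upper bound, $\lesssim$ hides constants depending on $n$ and $m$. Put $h=f_W$, $L_\sigma=L+\sigma^2\|W\|$ and $\Lambda=\log(\Delta/\varepsilon)$. Let $X_\delta$ be the set of $\delta$-minimizers of $h$.

**Branch and bound.** At level $j$, put $\delta_j=4^{-j}\Delta$ and use grid cubes of circumradius $\sqrt{\delta_j/L_\sigma}$. Start with the cubes meeting the ellipsoid $\{\sigma^2x^TWx\le2\Delta\}$, which contains every minimizer. Evaluate $h$ at their centres, and keep the cubes whose value is within $\delta_j$ of the best one. Split each kept cube into $2^n$ cubes, and stop once $\delta_j\le\varepsilon$.

A cube containing a minimizer has its centre in $X_{\delta_j/2}$. It is always kept, so the method is correct. Smoothness also gives $\|\nabla h\|^2\le2L_\sigma(h-\min h)$, and hence

$$h(y)-\min h\le2(h(x)-\min h)+L_\sigma\|x-y\|^2.$$

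Every kept cube therefore lies in $X_{4\delta_j}$, and

$$\mathbb K^\varepsilon(h)\lesssim\frac{(L_\sigma/\sigma^2)^{n/2}}{\sqrt{\det W}}+\sum_j\Big(\frac{L_\sigma}{\delta_j}\Big)^{n/2}\operatorname{vol}X_{4\delta_j}. \tag{6}$$

On the positive definite cone, the density of $W$ is proportional to $\det(W)^{(m-n-1)/2}e^{-m\operatorname{tr}W/2}$. Since $L_\sigma\le L(1+\|W\|)$ and $m\ge n+1$, the first term of (6) has expectation $\lesssim(L/\sigma^2)^{n/2}$.

Let $\nu$ be the law of $W$ weighted by $(1+\|W\|)^{n/2}$. This finite measure has density $\lesssim e^{-\|W\|_F/4}$. There are $O(\Lambda)$ levels, so it remains to prove

$$\int\operatorname{vol}X_\delta\,d\nu\lesssim(\delta/\sigma^2)^{n/2}\sqrt\Lambda\qquad(\varepsilon\le\delta\le4\Delta). \tag{7}$$

**One shell.** Let $S_R=\{R/2<\|x\|\le R\}$ for $R=2^i\sqrt\delta/\sigma$ and $i\ge1$. The remaining central ball contributes $\lesssim(\delta/\sigma^2)^{n/2}$ to (7).

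Cover $S_R$ by the $2n$ sectors on which $\pm x_l\ge R/(2\sqrt n)$. On each sector, the map $y=x_lx/R^2$ is injective, takes values in the unit ball, and has Jacobian determinant of modulus comparable to $R^{-n}$. Row $l$ of $W$ contributes a term $u^Ty$, with $u_l=\sigma^2R^2W_{ll}/2$ and $u_i=\sigma^2R^2W_{li}$ for $i\ne l$.

Apply Theorem 1 to the restriction of $h$ to the sector, and then integrate over the other entries of $W$. This gives

$$\int\operatorname{vol}(X_\delta\cap S_R)^2\,d\nu\lesssim R^{2n}\Big(\frac{\delta}{\sigma^2R^2}\Big)^n=(\delta/\sigma^2)^n. \tag{8}$$

**Summing over shells.** Let $A_R$ be the event that $X_\delta$ meets $S_R$. By (8) and Cauchy–Schwarz, (7) follows if $\sum_R\sqrt{\nu(A_R)}\lesssim\sqrt\Lambda$.

Let $A_R'$ be the event that $X_\delta$ meets both $S_R$ and $B(0,R/4)$. Along any line $t\mapsto W+tI$, the difference $\inf_{S_R}h-\inf_{B(0,R/4)}h$ increases at rate at least $3\sigma^2R^2/32$. On $A_R'$ it lies in $[-\delta,\delta]$. The density bound for $\nu$ thus gives $\nu(A_R')\lesssim\delta/(\sigma^2R^2)$, which is summable over $R$.

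Among the shells met by $X_\delta$, all but the two smallest satisfy $A_R'$. Hence $\sum_R\nu(A_R)\lesssim1$. By Cauchy–Schwarz, the $O(\Lambda)$ shells with $R\le\sqrt\Delta/\sigma$ contribute $\lesssim\sqrt\Lambda$ to $\sum_R\sqrt{\nu(A_R)}$.

For larger $R$, note that $A_R$ implies $0\le\lambda_{\min}(W)\le40\Delta/(\sigma^2R^2)$. Integrating along the same lines gives $\nu(A_R)\lesssim\Delta/(\sigma^2R^2)$. These shells therefore contribute $\lesssim1$. ∎

**Discussion.** Theorem 11 removes radial monotonicity from the setting of Cortild and Cartis (2026), at the necessary price of the exponent $n/2$.

Here the randomness of $W$ is essential. If $W=I$, then $f$ can cancel the perturbation on a ball, and Lemma 12 below gives a lower bound of order $\varepsilon^{-n/2}$. The extra factor $\sqrt\Lambda$ relative to Theorem 7 arises because the minimizer can move across $\Lambda$ length scales as $W$ varies.

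## 4 Conclusion

A random linear perturbation reduces global optimization, in expectation, to $O(n)$ low-accuracy subproblems per bit of accuracy. For classes closed under linear terms and zooming, this characterizes smoothed complexity in terms of worst-case complexity. The same volume bound extends the Wishart framework beyond radial monotonicity, and determines its complexity on smooth functions in fixed dimension.

**Outlook.** We have not optimized the powers of $n$, and we count oracle calls and real arithmetic rather than bit operations. It remains open whether the logarithmic factors in Theorems 7 and 11 are necessary for first hitting times. Our proofs also rely on global optimality and exact feasibility, so they do not cover local solvers or solvers that slightly violate the constraints.

## A Proofs

### A.1 Lower Bound in Theorem 7

We use the classical hidden-bump argument. See Bachoc, Cesari and Gerchinovitz (2021) for a version across scales for Lipschitz functions.

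**Lemma 12.** *Let $h$ be a perturbed objective whose unperturbed part $f$ is $L/2$-smooth. Suppose that the domain contains $N$ disjoint open balls with centres $z_i$ and radii $\rho_i=4\sqrt{t_i/L}$, where $t_i>h(z_i)-\min h+\varepsilon$. Then every method for $L$-smooth functions almost surely makes at least $N-1$ oracle calls on $h$, even if it is given the perturbation. The same holds for $\mathcal F^L_{-\infty}(\Delta)$ if $f(0)-\inf f\le\Delta/2$ and all $t_i\le\Delta/2$.*

*Proof.* The bump $b_i(x)=t_i(1-\|x-z_i\|^2/\rho_i^2)_+^2$ is $L/2$-smooth, so $f-b_i$ belongs to the class. Every $\varepsilon$-minimizer of $h-b_i$ lies in the $i$-th ball. A run on $h$ that neither queries nor returns a point of that ball is thus an incorrect run on $h-b_i$. Such runs have probability zero. ∎

Take $f(x)=\sigma\|x-\frac12\mathbf 1\|^2$. Then $f_g(x)-\min f_g=\sigma\|x-x_g\|^2$ for some $x_g\in[\frac14,\frac34]^n$. Consider the disjoint shells $\{d/2<\|x-x_g\|<d\}$ for dyadic $d$ with $\sqrt{\varepsilon/\sigma}\le d\le1/4$. There are $\Omega(\log(\sigma/\varepsilon))$ of them.

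In each shell take $t=3\sigma d^2$, so that $\rho=d\sqrt{48\sigma/L}$. For large $L/\sigma$, the shell contains $\Omega_n((L/\sigma)^{n/2})$ disjoint balls of this radius. Lemma 12 gives the bound. ∎

### A.2 Density Bound for Theorem 10

Condition on all rows of $G$ except row $l$. Let $W'$ be $W$ without row and column $l$, and let $\omega=(W_{li})_{i\ne l}$. Projecting row $l$ of $G$ onto the span of the other rows gives

$$\omega\sim N(0,W'/m),\qquad W_{ll}=\omega^TW'^{-1}\omega+\chi^2_d/m,$$

where $d=m-n+1\ge2$ and the chi-squared variable is independent of $\omega$.

The density of $\chi^2_d/m$ at $t$ equals $(\frac m{m-2})^{d/2}e^{-t}$ times the density of $\chi^2_d/(m-2)$, and the latter is at most $m/2$. Similarly, the density of $\omega$ multiplied by $e^{\omega^TW'^{-1}\omega}$ equals $(\frac m{m-2})^{(n-1)/2}p'(\omega)$, where $p'$ is the density of $N(0,W'/(m-2))$. Since $(\frac m{m-2})^{m/2}\le4$, the joint density of $(W_{ll},\omega)$ is at most

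$$2m\,e^{-W_{ll}}\mathbf 1_{\{W_{ll}\ge0\}}\,p'(\omega).$$

The factor in $W_{ll}$ has both supremum and integral equal to one. For a set $I'$ of $k$ coordinates of $\omega$,

$$\int\sup_{\omega_{I'}}p'(\omega)\,d\omega_{I'^c}\le m^{k/2}\det\big((W'^{-1})_{I'I'}\big)^{1/2}.$$

Apply Gram–Schmidt to the conditioned rows, taking those in $I'$ last. This shows that the determinant equals $m^k$ divided by a product of $k$ independent chi-squared variables, each with at least three degrees of freedom. Each satisfies $\mathbb E[(\chi^2)^{-1/2}]\le1$, so the right-hand side has expectation at most $m^k$.

For row $l$ of $W$, the expected left-hand side of (2) is therefore at most $2m^{|I|+1}\le(2m^2)^{|I|}$. Scaling each coordinate by at least $\sigma^2R^2$ proves the claim. ∎

### A.3 Lower Bound in Theorem 11

Put $T=\log(\Delta/(2\varepsilon))$ and $y_1=\Delta/(2\sigma^2)$. Define

$$a(y)=\min\Big\{2,\ \max\Big\{0,\ \frac2T\log\frac{y_1}y\Big\}\Big\},\qquad f(x)=-\frac{\sigma^2}2\int_0^{\|x\|^2}a(y)\,dy.$$

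For $T\ge4$, the function $f$ is $3\sigma^2$-smooth and satisfies $f(0)-\inf f\le\Delta/2$.

With a positive probability depending only on $n$ and $m$, we have $\lambda=\lambda_{\min}(W)\in[\frac12,1]$ and $\|W\|\le2$. Fix such a $W$, and let $q$ be a unit eigenvector for $\lambda$. Then

$$f_W(x)=\frac{\sigma^2}2\Big(\psi(\|x\|^2)+x^T(W-\lambda I)x\Big),\qquad\psi(y)=\lambda y-\int_0^ya.$$

The function $\psi$ is convex, with $\psi''(y)\le2/(Ty)$ almost everywhere. It is minimized at

$$y=s_*^2=y_1e^{-\lambda T/2}\ge e^{T/2}\varepsilon/\sigma^2.$$

Hence $s_*q$ minimizes $f_W$.

For dyadic $d$ with $\sqrt\varepsilon/\sigma\le d\le s_*/(4\sqrt T)$, consider the cylinder

$$\big\{(s_*+s)q+z:\ \tfrac12\sqrt T\,d<s<\sqrt T\,d,\ z\perp q,\ \|z\|<d\big\}.$$

There are $\Omega(T)$ such cylinders, and they are disjoint. On each of them $0\le\|x\|^2-s_*^2\le3s_*\sqrt T\,d$, so

$$f_W(x)-\min f_W\le\frac{\sigma^2}2(9d^2+2d^2)\le6\sigma^2d^2.$$

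We may therefore take $t=8\sigma^2d^2\le\Delta/2$ in Lemma 12, which corresponds to $\rho=d\sqrt{128\sigma^2/L}$. For large $L/\sigma^2$, each cylinder contains $\Omega_n(\sqrt T\,(L/\sigma^2)^{n/2})$ disjoint balls of this radius. Summing over the cylinders gives $\Omega_n((L/\sigma^2)^{n/2}T^{3/2})$ oracle calls on an event of positive probability, which proves the bound. ∎
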